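# Hilbert space stability does not cover regularization: expanders in a uniformly smooth Banach space

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds with a prior at the expected output apply to stable algorithms with values in a Hilbert space. We ask whether every strongly convex regularization method can be matched by such an algorithm, allowing any nonlinear parameterization of the predictor. The answer is no. We construct a feature space in which the SVM has sensitivity $O(1/(\lambda n))$, yet every Hilbert space valued learner with sensitivity $o(1/\sqrt n)$ is no better than guessing on some distribution of margin almost one. Under Gaussian randomization, no finite sensitivity suffices.

The main step is geometric: graphs of bounded degree whose girth tends to infinity embed coarsely into a $2$-uniformly smooth Banach space. Consequently not every expander is a super-expander, no super-expander has unbounded girth, and there is a uniformly convex space whose unit ball does not embed uniformly into Hilbert space.

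## 1 Introduction

This paper connects two subjects: the stability of learning algorithms, and the nonlinear geometry of Banach spaces.

Bousquet and Elisseeff (2002) showed that regularization makes an algorithm stable and that stable algorithms generalize. Liu et al. (2017) measured stability on the learned hypothesis itself, as an element of a Banach space. Rivasplata et al. (2018) took this space to be a Hilbert space. There the output concentrates around its expectation, and a Gaussian prior at that point yields a numerical risk certificate. They remark that their theorem covers regularized empirical risk minimization.

When the regularizer is not a Hilbert norm, that remark calls for a change of parameterization. This raises the question of whether Hilbert space is a real restriction or only a convenient system of coordinates. For classical geometries such as $L_p$, $2\le p<\infty$, stability can indeed be transferred to a Hilbert space (Proposition 4). The reason is that their unit balls embed uniformly into Hilbert space.

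A counterexample therefore needs a smooth space whose ball has no such embedding. Whether one exists is an old problem (Benyamini and Lindenstrauss, 2000, Chapter 9). It is tied to the question of whether an expander can embed into a uniformly convex space (Kasparov and Yu, 2006; Lafforgue, 2008; Pisier, 2010; Mendel and Naor, 2014). To our knowledge both have remained open.

We construct such a space, containing Ramanujan graphs. We then use concentration around the expected output to prove a lower bound. On data generated by random walks in these graphs, the expected output of a stable Hilbert space valued algorithm hardly depends on the data-generating distribution, so the algorithm cannot learn.

## 2 Main Results

Let $F$ be a separable real Banach space with unit ball $\mathcal X$, and let $\mathcal Z=\mathcal X\times\{-1,1\}$. The sample $S_n$ consists of $n$ independent draws from a distribution $P$ on $\mathcal Z$. We say that $P$ has *margin* $\gamma$ if some $w\in F^*$ with $\|w\|\le1$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely.

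The space $F$ is *$(2,D)$-smooth* if
$$
\|a+b\|^2+\|a-b\|^2\le 2\|a\|^2+2D^2\|b\|^2\qquad(a,b\in F). \tag{1}
$$
Such a space is reflexive and has an equivalent uniformly convex norm (Enflo, 1972). Moreover, $\frac12\|\cdot\|^2$ is $D^{-2}$-strongly convex on $F^*$ (Ball et al., 1994). The SVM with features in $F$ is
$$
\operatorname{SVM}_\lambda(S_n)=\arg\min_{w\in F^*}\Big(\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\big(1-Y_i\langle w,X_i\rangle\big)_+\Big).
$$

**Definition 1.** A *Hilbert space valued learner* consists of a Hilbert space $\mathcal H$, an algorithm $\mathsf A:\mathcal Z^n\to\mathcal H$, and a map $h:\mathcal H\times\mathcal X\to[-1,1]$ with
$$|h(w,x)-h(w',x)|\le\|w-w'\|.$$
The parameter $w$ predicts $+1$ at $x$ with probability $(1+h(w,x))/2$, so its risk is $R(w,P)=\frac12\big(1-\mathbb E[Yh(w,X)]\big)$. The *sensitivity* $\beta_n$ is the supremum of $\|\mathsf A(S)-\mathsf A(S')\|$ over samples that differ in one example.

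The Lipschitz condition fixes the unit in which $\beta_n$ is measured. Otherwise $h$ is arbitrary. It need not be linear or convex in $w$, or continuous in $x$.

### 2.1 A stable SVM with no Hilbert space valued counterpart

**Theorem 2.** *There are a constant $D$ and a separable $(2,D)$-smooth space $F$ such that the following hold for every $n$ and every $\varepsilon\in(0,1)$.*

*(a) Replacing one example moves $\operatorname{SVM}_\lambda$ by at most $2D^2/(\lambda n)$. For $\lambda=2D/\sqrt n$, its expected classification error is at most $\varepsilon+2D/\sqrt n$ on every $P$ of margin $1-\varepsilon$.*

*(b) For every Hilbert space valued learner there is a finitely supported $P$ of margin $1-\varepsilon$ with*
$$
\mathbb E\,R(\mathsf A(S_n),P)\ \ge\ \frac{1-\sqrt n\,\beta_n}{2}-\varepsilon .
$$

Now consider Gaussian randomization, $Q=\mathcal N(\mathsf A(S_n),\sigma^2I)$, with $\mathcal H$ separable. As in Rivasplata et al. (2018), $Q$ is a product measure on $\mathbb R^{\mathbb N}$. A draw $W\sim Q$ predicts $c(W,x)\in\{-1,1\}$, where $c$ is any measurable map. We write $R(Q,P)$ for the average error.

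**Corollary 3.** *Let $F$ be as in Theorem 2. For every algorithm with $\beta_n<\infty$, every $c$, and all $\sigma>0$ and $\varepsilon\in(0,1)$, some $P$ of margin $1-\varepsilon$ has $\mathbb E\,R(Q,P)\ge\frac12-\varepsilon$.*

The next statement shows that the rate $1/\sqrt n$ in Theorem 2 is sharp, and that the classical smooth spaces could not serve as $F$. A *uniform embedding* is an injective map that is uniformly continuous and has a uniformly continuous inverse on its image. Put $R^*(P)=\frac12(1-\|\mathbb E[YX]\|)$, which is at most $\varepsilon/2$ under margin $1-\varepsilon$.

**Proposition 4.** *Let $F$ be any separable $(2,D)$-smooth space and fix $\varepsilon>0$. There are Hilbert space valued learners with $\beta_n=O(1/\sqrt n)$ and expected risk at most $R^*(P)+\varepsilon$, for all $P$ and all large $n$. If the unit ball of $F$ embeds uniformly into Hilbert space, one can take $\beta_n=O(1/n)$.*

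### 2.2 Graphs of large girth in a smooth Banach space

The space in Theorem 2 is the one given by the following theorem. We write $d$ for graph distance. The *girth* of a graph is the length of its shortest cycle.

**Theorem 5.** *There are a constant $D$ and a separable $(2,D)$-smooth space $F$ with the following property. For all integers $\Delta\ge3$ and $r\ge1$ there are $g$ and $C$ such that every finite graph $(V,E)$ of maximum degree at most $\Delta$ and girth at least $g$ admits a map $f:V\to F$ with $\|f(v)\|\le C$ and*
$$
\tfrac12\sqrt{\min\{d(u,v),r\}}\ \le\ \|f(u)-f(v)\|\ \le\ 60\,d(u,v)\qquad(u,v\in V).
$$

For a regular graph $G=(V,E)$ and a Banach space $X$, let $\gamma(G,X)$ be the least $\gamma$ such that
$$
\frac1{|V|^2}\sum_{u,v\in V}\|f(u)-f(v)\|^2\le\frac{\gamma}{|E|}\sum_{uv\in E}\|f(u)-f(v)\|^2\qquad\text{for all }f:V\to X. \tag{2}
$$
A sequence of $\Delta$-regular graphs $G_i$ of growing size is an *expander* if $\sup_i\gamma(G_i,\mathbb R)<\infty$. It is a *super-expander* if $\sup_i\gamma(G_i,X)<\infty$ for every uniformly convex $X$. A sequence of graphs *embeds coarsely* into $X$ if there are uniformly Lipschitz maps $f_i$ with $\|f_i(u)-f_i(v)\|\to\infty$ as $d(u,v)\to\infty$, uniformly in $i$.

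**Corollary 6.** *There is a separable uniformly convex space $X$ such that:*

1. *Every sequence of finite connected graphs of bounded degree whose girth tends to infinity embeds coarsely into $X$.*
2. *For $\Delta$-regular graphs, $\gamma(G,X)\to\infty$ as the girth tends to infinity. Hence no super-expander has unbounded girth, and some expanders are not super-expanders.*
3. *For uniformly random $\Delta$-regular graphs, $\gamma(G,X)\to\infty$ in probability as $|V|\to\infty$.*
4. *The unit ball of $X$ does not embed uniformly into Hilbert space.*

## 3 Comparison to other results

### 3.1 Bound of Rivasplata et al. (2018)

Their theorem bounds the binary relative entropy between the empirical and true risks of $Q$ by
$$
\frac{\beta_n^2}{2\sigma^2}\Big(1+\sqrt{\tfrac12\log\tfrac1\delta}\Big)^2+\frac1n\log\frac{n+1}\delta ,
$$
with probability at least $1-2\delta$. For the Hilbert space SVM they use $\beta_n\le2/(\lambda n)$.

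The SVM of Theorem 2 has the same sensitivity up to a constant. Yet by Corollary 3, every algorithm for which their bound is finite fails on some distribution that this SVM learns.

### 3.2 Lower bounds from the Littlestone dimension

Alon et al. (2019) and Livni and Moran (2020) used Ramsey's theorem to show that thresholds resist private learning and PAC-Bayes analysis. Thresholds are not online learnable, and for total binary classes this is the only obstruction to privacy (Bun et al., 2020). For partial classes there are other obstructions, found by D'Ambrosio and by Moran, Shlimovich and Yan; see Yu et al. (2027).

Our problem is online learnable with regret $O(\sqrt n)$, by mirror descent (Srebro et al., 2011). Theorem 2(b) also applies to learners that add no noise and have no privacy. We too use a Ramsey-type step, but the obstruction comes from expansion.

### 3.3 Results on expanders

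Expanders do not embed coarsely into spaces whose balls embed uniformly into Hilbert space (Ozawa, 2004). These include the uniformly convex spaces with an unconditional basis (Odell and Schlumprecht, 1994). Pisier (2010) obtained the same conclusion for uniformly curved spaces.

Lafforgue (2008) and Mendel and Naor (2014) constructed super-expanders. The latter paper asks whether every expander is one, and whether super-expanders can have large girth. Corollary 6 answers both questions negatively. The closest earlier embedding result we know is due to Kondo (2012), who placed expanders of large girth in CAT(0) metric spaces. Those targets are not normed spaces.

## 4 Proofs

We quote one theorem for reference.

**Theorem 7** (Lubotzky et al., 1988). *There are finite $6$-regular graphs of arbitrarily large girth whose random walk operator has norm at most $\sqrt5/3<3/4$ on functions of mean zero.*

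Theorem 5 is proved in three steps. We first construct Hilbert norms on a tree that have finite range and depend on the direction to infinity only up to a constant factor. We then transfer them to small subsets of a graph. Finally we assemble them into one norm, using the fact that a martingale accumulates large values on only a few coordinates. Theorem 2 follows in Section 4.4.

### 4.1 Hilbert norms on a tree

Let $\mathcal T$ be the $\Delta$-regular tree. For an end $\omega$ of $\mathcal T$, let $T_\omega$ be the linear map sending $\delta_v$ to $\delta_{v'}$, where $v'$ is the neighbour of $v$ in the direction of $\omega$.

The resolvents $(I-zT_\omega)^{-1}$ used below come from the uniformly bounded representations of Pytlik and Szwarc (1986). Using analyticity in $z$ to reach finite range is also the idea behind the weak amenability of free groups (De Cannière and Haagerup, 1985).

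**Lemma 8.** *For every integer $r\ge1$ there are $J\ge1$ and real polynomials $p_0,\dots,p_J$ of degree at most $J$ such that*
$$
|a|_\omega^2=\sum_{j=0}^J\|p_j(T_\omega)a\|_2^2
$$
*has the following properties, for all ends $\omega,\omega'$ and all finitely supported $a$:*

1. $|a|_\omega\le11\,|a|_{\omega'}$;
2. $|\delta_u-\delta_v|_\omega^2\le5$ *if $u$ and $v$ are adjacent;*
3. $|\delta_u|_\omega^2\ge r/2$ *and* $|\delta_u-\delta_v|_\omega^2\ge\frac14\min\{d(u,v),r\}$ *for all $u,v$.*

*Proof.* On the open unit disc put $\varphi(\zeta)=1-\sqrt{1-\zeta}$. Let $z=\varphi(\zeta)$ and write $1-z=\rho e^{i\vartheta}$. From $|1-(1-z)^2|<1$ we get $|\vartheta|<\pi/4$ and $\rho^2<2\cos2\vartheta\le2\cos^2\vartheta$. Hence
$$1-|z|^2=\rho(2\cos\vartheta-\rho)\ge(\sqrt2-1)\rho.$$
So $|z|<1$, $|1-z|\le\sqrt2$, and
$$
|1-z|\le\tfrac52(1-|z|^2)\le5(1-|z|). \tag{3}
$$

We use the Hardy space $H^2$ of the disc, with scalar or $\ell_2$ values. Its squared norm is the sum of the squared norms of the Taylor coefficients. It also equals the supremum of the mean squares over circles centered at $0$.

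For $0<t<1$, the function $\psi(\zeta)=\sqrt{1-t^2}/(1-t\zeta)$ has norm one, and $\langle\psi\varphi^k,\psi\rangle=\varphi(t)^k$. Choose $t$ with $\varphi(t)^{2r}>1/2$. Then choose $J\ge1$ so that, for each $0\le k<r$, the squares of the first $J+1$ coefficients of $\psi\varphi^k$ sum to at least $1/2$. Define $p_j$ by
$$
\frac{\psi(\zeta)}{1-x\varphi(\zeta)}=\sum_{j\ge0}p_j(x)\zeta^j .
$$
Since $\varphi(0)=0$, we have $\deg p_j\le j$. As $T_\omega$ is a contraction on $\ell_1$, the function
$$
G_\omega(\zeta)=\psi(\zeta)\,(I-\varphi(\zeta)T_\omega)^{-1}a
$$
is holomorphic with values in $\ell_1\subset\ell_2$. The $H^2$ norm of its Taylor polynomial of degree $J$ is $|a|_\omega$.

*Property 1.* Let $\omega\ne\omega'$, and let $\mathcal L$ be the line joining these ends. For $v\notin\mathcal L$ we have $T_\omega\delta_v=T_{\omega'}\delta_v$. On vectors supported in $\mathcal L$, the two maps are a bilateral shift $\Sigma$ and its inverse. Therefore
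$$
C(z)=(I-zT_\omega)^{-1}(I-zT_{\omega'})
$$
is the direct sum of the identity off $\mathcal L$ and of $(I-z\Sigma)^{-1}(I-z\Sigma^{-1})$ on $\mathcal L$. The latter is a Fourier multiplier. For $|e|=1$ and $z=\varphi(\zeta)$, inequality (3) gives
$$
\frac{|1-z\bar e|}{|1-ze|}=\frac{|1-\bar ze|}{|1-ze|}\le1+\frac{2|1-z|}{1-|z|}\le11 .
$$
So $C\circ\varphi$ is a holomorphic family of operators on $\ell_2$ of norm at most $11$, and $G_\omega=(C\circ\varphi)G_{\omega'}$.

Let $\widetilde G$ be the Taylor polynomial of degree $J$ of $G_{\omega'}$. Then $(C\circ\varphi)\widetilde G$ has the same first $J+1$ coefficients as $G_\omega$, and its $H^2$ norm is at most $11|a|_{\omega'}$. This proves property 1.

*Property 2.* We may assume $T_\omega\delta_u=\delta_v$. Then
$$
(I-zT_\omega)^{-1}(\delta_u-\delta_v)=\delta_u-(1-z)\sum_{k\ge1}z^{k-1}T_\omega^k\delta_u .
$$
For $z=\varphi(\zeta)$, its squared $\ell_2$ norm is $1+|1-z|^2/(1-|z|^2)\le1+\frac52\sqrt2<5$. Multiply by $|\psi(\zeta)|^2$ and integrate over circles.

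*Property 3.* For $a=\delta_u$, the coordinate of $G_\omega$ at the $k$-th ancestor of $u$ is $\psi\varphi^k$. Each $k<r$ contributes at least $1/2$ to $|a|_\omega^2$.

For $a=\delta_u-\delta_v$, one of the two vertices is at distance at least $d(u,v)/2$ from their first common ancestor. On its path to that ancestor the coordinates are $\pm\psi\varphi^k$, and the same count applies. ∎

The constants $11$ and $5$ do not depend on $r$. All other constants of the construction will be absorbed by the girth.

### 4.2 Hilbert norms on small subsets of a graph

Fix $\Delta$, $r$ and the polynomials of Lemma 8. Take a finite graph of maximum degree at most $\Delta$ and girth at least $g$, with $g$ to be chosen. Attach infinite trees to make it $\Delta$-regular. This changes neither its cycles nor the distances between its original vertices.

All vectors below are real and finitely supported. We write $B^k$ for the set of vertices within distance $k$ of a set $B$.

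Let $\pi$ assign to each vertex of a finite set $U$ one of its neighbours. Put $T_\pi\delta_v=\delta_{\pi(v)}$ for $v\in U$, put $T_\pi\delta_v=0$ otherwise, and define
$$
|a|_\pi^2=\sum_{j=0}^J\|p_j(T_\pi)a\|_2^2 .
$$
This depends only on the restriction of $\pi$ to $(\operatorname{supp}a)^J$.

Call $\pi$ an *orientation* of $U$ if, for every edge $uv$ with both ends in $U$, exactly one of $\pi(u)=v$ and $\pi(v)=u$ holds. Restrictions of orientations are orientations. A finite set that induces a forest has an orientation. Indeed, in each component choose a vertex with a neighbour outside $U$, point it there, and point all other vertices towards it.

**Lemma 9.** *Suppose that $U=(\operatorname{supp}a)^J$ induces a forest, and let $\pi,\pi'$ be orientations of sets containing $U$. Then $|a|_\pi\le11|a|_{\pi'}$. If $a=\delta_u-\delta_v$, then $|a|_\pi^2\ge\frac14\min\{d(u,v),r\}$, and $|a|_\pi^2\le5$ when $u,v$ are adjacent.*

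*Proof.* During its first $J$ applications, $T_\pi$ keeps mass from $\operatorname{supp}a$ inside its component of $U$. So $|a|_\pi^2$ is a sum over components.

A component with $k$ vertices has $k-1$ edges, each used by exactly one vertex. Hence exactly one vertex $o$ points outside the component. Following $\pi$ never backtracks, so all other vertices point towards $o$.

Lift the component to the universal cover $\mathcal T$, and extend the lifted edge from $o$ to $\pi(o)$ to a ray. If $\omega$ is the end of this ray, the contribution of the component is $|\tilde a|_\omega^2$, where $\tilde a$ is the lifted restriction of $a$. The same lift serves for $\pi'$, with another end. Lifting does not decrease distances, so all claims follow from Lemma 8. When $u$ and $v$ lie in different components, use its bound on $|\delta_u|_\omega$. ∎

Since $\|T_\pi\|_{2\to2}\le\sqrt\Delta$, there is $M=M(\Delta,r)\ge1$ with $|a|_\pi\le M\|a\|_2$ for all $a$ and $\pi$.

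For an integer $s\ge1$ define the cutoff $\chi_B(v)=(1-d(v,B)/s)_+$, with $\chi_\emptyset=0$. The commutator of $T_\pi$ with multiplication by $\chi_B$ has norm at most $\sqrt\Delta/s$. That of $T_\pi^k$ therefore has norm at most $k\Delta^{k/2}/s$. As $0\le\chi_B\le1$, we can fix $s=s(\Delta,r)$ so that
$$
|\chi_Ba|_\pi\le|a|_\pi+\|a\|_2\qquad\text{for all }a,B,\pi. \tag{4}
$$

Let $\nu=\Delta^{s+J+1}$, so that $|B^{s+J}|\le\nu|B|$. For $m$ with $m\nu<g$, define the seminorm
$$
K_m(a)=\sup\big\{|\chi_Ba|_\pi:\ |B|\le m,\ \pi\text{ an orientation of }B^{s+J}\big\}.
$$
The sets $B^{s+J}$ here have fewer than $g$ vertices, so they induce forests. We have $K_m\le M\|\cdot\|_2$. Applying Lemma 9 to $\chi_Ba$ and then (4) gives
$$
K_m(a)\le11\big(|a|_{\pi}+\|a\|_2\big)\quad\text{for every orientation $\pi$ of a set containing }(\operatorname{supp}a)^J. \tag{5}
$$

### 4.3 Local norms give a smooth global norm

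A *dyadic martingale* is a finite sum $a=\sum_{t=1}^T\epsilon_td_t$. Here the $\epsilon_t$ are independent uniform signs, and the vector $d_t$ is *predictable*, meaning a function of $\epsilon_1,\dots,\epsilon_{t-1}$.

**Lemma 10.** *For every $m$ there are $m'\ge m$ and $g_0>m'\nu$, depending only on $m,\Delta,r$, with the following property. If $g\ge g_0$, then every dyadic martingale with $\sum_t\|d_t\|_2^2\le1$ almost surely satisfies*
$$
\big(\mathbb E K_m(a)^2\big)^{1/2}\le11\Big(\mathbb E\sum_tK_{m'}(d_t)^2\Big)^{1/2}+13 .
$$

*Proof.* **Separating the large coordinates.** Let
$$
B_t=\Big\{v:\sum_{\tau\le t}d_\tau(v)^2>1/m'\Big\},\qquad b=\sum_t\epsilon_t\,\chi_{B_t}d_t .
$$
The sets $B_t$ are predictable and increasing, and $|B_t|\le m'$.

The $v$-th coordinate of $a-b$ is a scalar martingale with quadratic variation $q_v=\sum_t(1-\chi_{B_t}(v))^2d_t(v)^2$. Only times with $v\notin B_t$ contribute, so $q_v\le1/m'$. Also $\sum_vq_v\le1$. The square function inequality of Burkholder (1973) gives, for an absolute constant $C_4$,
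$$
\mathbb E\|a-b\|_\infty^4\le\sum_v\mathbb E\,(a-b)(v)^4\le C_4\,\mathbb E\sum_vq_v^2\le C_4/m' .
$$
Since $K_m\le M\sqrt{m\nu}\,\|\cdot\|_\infty$, we can fix $m'\ge m$ so that $\mathbb EK_m(a-b)^2\le1$.

**Choosing an orientation predictably.** We use a random radius, as in the partitions of Călinescu et al. (2005). Put $U_t=B_t^{s+J}$ and $\ell=\lfloor g/2\rfloor-1$. Take $g_0>m'\nu$ so large that $\ell\ge(Mm'\nu)^2$.

Every ball of radius $\ell$ induces a tree. For each vertex $x$, fix in advance an orientation $\pi_x$ of the ball of radius $\ell$ around $x$. Let $\varrho$ be uniform on $\{1,\dots,\ell\}$ and independent of the signs.

Order $U_T$ by time of entry, breaking ties by a fixed order. For $u\in U_T$, let $x(u)$ be the first vertex of $U_T$ within distance $\varrho$ of $u$, and set
$$
\pi(u)=\pi_{x(u)}(u).
$$
The vertex $x(u)$ comes no later than $u$. So, given $\varrho$, the restriction of $\pi$ to $U_t$ is predictable.

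Call $t$ *good* if no two vertices of $U_t$ are at distance exactly $\varrho$. Given $\varrho$, this event is predictable. If $T$ is good, then every $t$ is good.

Suppose that $t$ is good and that $u,v\in U_t$ are adjacent. A vertex of $U_t$ within distance $\varrho$ of $u$ is within distance $\varrho-1$ of $u$, hence within distance $\varrho$ of $v$, and conversely. Thus $x(u)=x(v)$. It follows that $\pi$ is an orientation of $U_t$.

Finally, $|U_T|\le m'\nu$, so
$$
\Pr(T\text{ is not good}\mid\epsilon_1,\dots,\epsilon_T)\le(m'\nu)^2/\ell\le M^{-2}. \tag{6}
$$

**A martingale in Hilbert space.** Define
$$
\Psi_t=\mathbf 1[t\text{ is good}]\,\big(p_j(T_\pi)(\chi_{B_t}d_t)\big)_{j=0}^J\in\ell_2^{\,J+1}.
$$
This uses $\pi$ only on $U_t$, so it is predictable given $\varrho$. By the definition of $K_{m'}$, we have $\|\Psi_t\|\le K_{m'}(d_t)$. If $T$ is good, then $|b|_\pi=\|\sum_t\epsilon_t\Psi_t\|$. Hence (5) gives
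$$
K_m(b)\le11\Big\|\sum_t\epsilon_t\Psi_t\Big\|+11\|b\|_2+M\|b\|_2\,\mathbf 1[T\text{ is not good}].
$$

Martingale differences in a Hilbert space are orthogonal. So $\mathbb E\|b\|_2^2\le1$ and $\mathbb E\|\sum_t\epsilon_t\Psi_t\|^2\le\mathbb E\sum_tK_{m'}(d_t)^2$. By (6), the last term in the display has $L_2$ norm at most one. Adding the bound for $a-b$ completes the proof. ∎

**Proof of Theorem 5.** Put $m_1=2$, $m_{i+1}=m_i'$ and $L=\lceil M^2\rceil$. Choose $g$ so that Lemma 10 applies to $m_1,\dots,m_L$. Define the norm
$$
N(a)^2=\|a\|_2^2+\frac1L\sum_{i=1}^LK_{m_i}(a)^2 .
$$
Letting a norm change slowly with the sparsity of the vector is in the spirit of Kalton and Peck (1979). Its purpose here is that shifting the levels costs nothing. Since $K_{m_{L+1}}^2\le L\|\cdot\|_2^2$,
$$
\frac1L\sum_{i=1}^LK_{m_{i+1}}(a)^2\le N(a)^2 .
$$
Squaring Lemma 10 and averaging over $i$, we obtain for dyadic martingales
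$$
\sum_tN(d_t)^2\le1\ \text{ a.s.}\quad\Longrightarrow\quad\mathbb EN(a)^2\le1+2\cdot11^2+2\cdot13^2=581. \tag{7}
$$

We remove the almost sure bound by the stopping argument of Burkholder (1973). For an arbitrary dyadic martingale with partial sums $a_t$, put $a^*=\max_tN(a_t)$ and $\Gamma_t^2=\sum_{i\le t}N(d_i)^2$. Let $\theta>0$, let $\eta^2=1/(18\cdot581)$, and let $\tau$ be the first time that $N(a_t)>\theta$.

On the event $\{a^*>3\theta,\ \Gamma_T\le\eta\theta\}$ we have $N(a_\tau)\le2\theta$. On this event, therefore, some partial sum of
$$\sum_{t>\tau}\epsilon_td_t\,\mathbf 1[\Gamma_t\le\eta\theta]$$
has norm greater than $\theta$. Conditionally on the signs up to time $\tau$, this sum is a dyadic martingale, and (7) applies to it after division by $\eta\theta$. Doob's inequality gives
$$
\Pr(a^*>3\theta)\le\tfrac1{18}\Pr(a^*>\theta)+\Pr(\Gamma_T>\eta\theta).
$$
Integrating against $2\theta\,d\theta$ and rearranging, we get
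$$
\mathbb EN(a)^2\le C_0\,\mathbb E\sum_tN(d_t)^2,\qquad C_0=18/\eta^2. \tag{8}
$$

Now apply the renorming of Pisier (1975). Put
$$
\|x\|^2=\sup\Big\{\mathbb EN\Big(x+\sum_t\epsilon_td_t\Big)^2-2C_0\,\mathbb E\sum_tN(d_t)^2\Big\},
$$
the supremum being over all dyadic martingales. By (8), $N(x)^2\le\|x\|^2\le2N(x)^2$. The supremum is convex, even and homogeneous of degree two, so it is the square of a norm.

Consider martingales whose first step is $\epsilon_1y$ and which continue nearly optimally from $x+y$ and from $x-y$. They show that
$$
\|x\|^2\ge\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)-2C_0\|y\|^2 .
$$
This is (1) with the absolute constant $D^2=2C_0$.

Set $f(v)=\delta_v$. Then $\|f(v)\|^2\le2(1+M^2)$. For adjacent $u,v$, inequality (5) and Lemma 9 give $K_{m_i}(\delta_u-\delta_v)\le11(\sqrt5+\sqrt2)$, whence $\|f(u)-f(v)\|\le60$. For any $u,v$, the choice $B=\{u,v\}$ and Lemma 9 give
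$$K_{m_i}(\delta_u-\delta_v)^2\ge\tfrac14\min\{d(u,v),r\}\qquad\text{for every }i.$$
These are the required bounds.

Restrict the norm to vectors supported on the original finite graph. Let $F$ be the $\ell_2$-sum of the resulting finite-dimensional spaces, over the countably many choices of $\Delta$, $r$ and the graph. Inequality (1) passes to $\ell_2$-sums. ∎

### 4.4 Stability implies concentration around a single point

The next lemma is a finite Hilbert space version of a concentration inequality of Kalton and Randrianarivony (2008). Its proof is in Appendix A.

**Lemma 11.** *For every $k\ge1$ there is $H$ with the following property. Let $\mu$ map the $k$-subsets of $\{1,\dots,H\}$ into a Hilbert space, and suppose that replacing one element moves $\mu$ by at most $b$. Then there are $I,I'$ with $\max I<\min I'$ and $\|\mu(I)-\mu(I')\|^2\le3kb^2$.*

**Proof of Theorem 2.** Let $F$ be the space of Theorem 5.

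Part (a) is the argument of Bousquet and Elisseeff (2002). Let $W,W'$ be the solutions for two samples that differ in one example. Adding the two strong convexity inequalities gives
$$\lambda D^{-2}\|W-W'\|^2\le\tfrac2n\|W-W'\|,$$
which is the sensitivity bound. The expected gap between the true and empirical hinge risks is at most the sensitivity. Comparison with the margin vector bounds the empirical hinge risk by $\varepsilon+\lambda/2$. So the expected error is at most $\varepsilon+\lambda/2+2D^2/(\lambda n)$.

For part (b), assume $\beta_n<\infty$. Put $k=24n$, take $H$ from Lemma 11, and choose an integer $r\ge(480H/\varepsilon)^2$. Take a graph from Theorem 7 whose girth is large enough for Theorem 5. Take it also so large that two independent uniform vertices are at distance less than $r$ with probability at most $\varepsilon$. Let $f$ be its embedding into $F$.

**The distributions.** Let $\xi=(\xi_t)_{t=1}^H$, with $\xi_t=(u_t,v_t)$, be a pair of independent stationary simple random walks. Put
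$$
x_t=\frac{f(u_t)-f(v_t)}{\|f(u_t)-f(v_t)\|},
$$
with $x_t=0$ if $u_t=v_t$. For a $k$-subset $I$, let $P_{\xi,I}$ be the law of $(Yx_t,Y)$, where $t$ is uniform in $I$ and $Y$ is an independent uniform sign.

Suppose that $d(u_1,v_1)\ge r$. Then $f(u_t)-f(v_t)$ has norm at least $\sqrt r/2$ at time $1$, and it moves by at most $120H$ in total. Hence $\|x_t-x_1\|\le480H/\sqrt r\le\varepsilon$ for all $t$. A norming functional of $x_1$ shows that $P_{\xi,I}$ has margin $1-\varepsilon$.

**The expected output hardly depends on $\xi$.** Let $\mu_I(\xi)$ be the expectation of $\mathsf A(S_n)$ for $S_n\sim P_{\xi,I}^n$. If one element of $I$ is replaced, the samples can be coupled so that each example changes with probability at most $1/k$. So $\mu_I(\xi)$ moves by at most $n\beta_n/k$.

Apply Lemma 11 in the Hilbert space of square-integrable $\mathcal H$-valued functions of $\xi$. It gives $I,I'$ with $t=\max I<\min I'$ and
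$$
\mathbb E\|\mu_I-\mu_{I'}\|^2\le3n^2\beta_n^2/k=n\beta_n^2/8 .
$$

Let $Z=\mu_I-\mathbb E\mu_I$ and $Z'=\mu_{I'}-\mathbb E\mu_{I'}$, with $L_2$ norms $\alpha$ and $\alpha'$. Then $Z$ depends only on the walks up to time $t$, and $Z'$ only on the walks from time $t+1$ on.

The transition operator of the pair of walks has norm at most $3/4$ on functions of mean zero. Expanding in an orthonormal basis shows the same for $\mathcal H$-valued functions. By the Markov property,
$$
\mathbb E\langle Z,Z'\rangle=\mathbb E\big\langle\mathbb E[Z\mid\xi_t],\,\mathbb E[Z'\mid\xi_{t+1}]\big\rangle\le\tfrac34\alpha\alpha' .
$$
Thus $n\beta_n^2/8\ge\alpha^2+\alpha'^2-\frac32\alpha\alpha'\ge\alpha^2/4$, and so $\alpha^2\le n\beta_n^2/2$.

**The output is close to its expectation.** Given $\xi$, draw $S_n\sim P_{\xi,I}^n$. The Efron–Stein inequality, applied in each coordinate of $\mathcal H$, gives $\mathbb E\|\mathsf A(S_n)-\mu_I(\xi)\|^2\le n\beta_n^2/2$. So the deterministic point $w_0=\mathbb E\mu_I$ satisfies
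$$
\mathbb E\|\mathsf A(S_n)-w_0\|^2\le n\beta_n^2 .
$$

Exchanging the two walks shows that $x_i$ and $-x_i$ have the same law for each $i$. Hence $\mathbb E\,R(w_0,P_{\xi,I})=1/2$. The risk is $\frac12$-Lipschitz in the parameter, so
$$
\mathbb E\,R(\mathsf A(S_n),P_{\xi,I})\ge\tfrac12-\tfrac12\sqrt n\,\beta_n .
$$
The event $d(u_1,v_1)<r$ contributes at most $\varepsilon$ to the left side. Some $\xi$ outside this event gives the required distribution. ∎

**Proof of Corollary 3.** Fix a sample $S^0$, and let $Q_0$ be its Gaussian distribution. Every output lies within $n\beta_n$ of $\mathsf A(S^0)$. By the Cameron–Martin formula, the density $L_S$ of $\mathcal N(\mathsf A(S),\sigma^2I)$ with respect to $Q_0$ has norm at most $\Lambda=\exp(n^2\beta_n^2/(2\sigma^2))$ in $L_2(Q_0)$.

Define a learner on $kn$ examples with values in $L_2(Q_0)$. It splits the sample into $k$ blocks of size $n$ and outputs the average of their densities. Let $h(w,x)$ be $\int w\,c(\cdot,x)\,dQ_0$, clipped to $[-1,1]$.

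This learner satisfies Definition 1. The clipping is inactive on its outputs, so its expected risk equals $\mathbb E\,R(Q,P)$ for every $P$. Its sensitivity is at most $2\Lambda/k$. Apply Theorem 2(b) with $\varepsilon/2$ in place of $\varepsilon$, choosing $k$ so that $\Lambda\sqrt{n/k}\le\varepsilon/2$. ∎

**Proof of Corollary 6.** Let $X$ be $F$ with an equivalent uniformly convex norm. All four claims are invariant under renorming, so we work in $F$.

1. Apply Theorem 5 to the $i$-th graph with $r=r_i$, where $r_i\to\infty$ slowly enough. Finitely many initial graphs may be mapped arbitrarily. For any bound, only finitely many graphs have $r_i$ below it, and these have bounded diameters. So the embeddings are coarse, uniformly in $i$.

2. Fix $r$. In a large graph of degree $\Delta$, at least half of all pairs are at distance at least $r$. For large girth, (2) and Theorem 5 give $r/8\le3600\,\gamma(G,F)$. Theorem 7 supplies expanders of unbounded girth.

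3. Fix $r$ and the corresponding $g$ and $C$. The number of cycles shorter than $g$ in a random regular graph is bounded in probability (Bollobás, 1980). Delete one edge from each such cycle and apply Theorem 5. Deleting edges does not decrease distances. The ends of a deleted edge are mapped within $2C$ of each other, so these edges add $o(1)$, in probability, to the edge average in (2). Conclude as in item 2.

4. Otherwise Proposition 4, proved in Appendix B, would give accurate learners with $\beta_n=O(1/n)$. This contradicts Theorem 2(b). ∎

## 5 Discussion

Hilbert space is a real restriction in the theory of stable algorithms. A strongly convex regularizer can give the usual sensitivity $O(1/(\lambda n))$ on a problem where no Hilbert space valued learner improves on the order $1/\sqrt n$. That order is reached simply by storing the answers of many independent runs. On the hard distributions the expected output, which is meant to center an instance-dependent prior, carries almost no information about the instance.

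These are existence results. The girth required in Theorem 5 grows very quickly with $r$, and the walk length in Lemma 11 comes from a compactness argument. They do not affect the existing certificates for kernel machines. It remains to determine how fast $\gamma(G,X)$ can grow with the girth for a fixed uniformly convex $X$, and whether a similar separation occurs for a regularizer in practical use.

## References

- N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
- Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS, 2000.
- B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.* 1, 1980.
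- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.
- M. Bun, R. Livni and S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.
- D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.
- G. Călinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 2005.
- J. De Cannière and U. Haagerup. Multipliers of the Fourier algebras of some simple Lie groups and their discrete subgroups. *Amer. J. Math.* 107, 1985.
- P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.* 13, 1972.
- N. Kalton and N. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. AMS* 255, 1979.
- N. Kalton and N. L. Randrianarivony. The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$. *Math. Ann.* 341, 2008.
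- G. Kasparov and G. Yu. The coarse geometric Novikov conjecture and uniform convexity. *Adv. Math.* 206, 2006.
- T. Kondo. CAT(0) spaces and expanders. *Math. Z.* 271, 2012.
- V. Lafforgue. Un renforcement de la propriété (T). *Duke Math. J.* 143, 2008.
- T. Liu, G. Lugosi, G. Neu and D. Tao. Algorithmic stability and hypothesis complexity. *ICML*, 2017.
- R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
- A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
- M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 2014.
- E. Odell and T. Schlumprecht. The distortion problem. *Acta Math.* 173, 1994.
- N. Ozawa. A note on non-amenability of $B(\ell_p)$ for $p=1,2$. *Internat. J. Math.* 15, 2004.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.
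- G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Mem. AMS* 208, 2010.
- T. Pytlik and R. Szwarc. An analytic family of uniformly bounded representations of free groups. *Acta Math.* 157, 1986.
- O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun and C. Szepesvári. PAC-Bayes bounds for stable algorithms with instance-dependent priors. arXiv:1806.06827, 2018.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.
- H. Yu, B. Deng and X. Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893, 2027.

## A Proof of Lemma 11

The case $b=0$ is trivial, so take $b=1$. Suppose that there is a counterexample for every $H$. Translate each so that $\mu(\{1,\dots,k\})=0$. Then all values have norm at most $k$.

Along a subsequence, all inner products $\langle\mu(I),\mu(I')\rangle$ converge. The limit is a positive semidefinite kernel. It therefore defines a Hilbert space valued map $\mu$ on all $k$-subsets of $\mathbb N$. Replacing one element moves this map by at most one, and $\|\mu(I)-\mu(I')\|^2\ge3k$ whenever $\max I<\min I'$.

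Take all limits below along a fixed free ultrafilter on $\mathbb N$. Put $\mu_k=\mu$, and define recursively
$$
\mu_{j-1}(i_1,\dots,i_{j-1})=\operatorname*{weak\text{-}lim}_{i_j}\ \mu_j(i_1,\dots,i_j).
$$
By weak lower semicontinuity of the norm, changing $i_j$ moves $\mu_j$ by at most one, and hence $\|\mu_j-\mu_{j-1}\|\le1$. This difference tends weakly to zero in $i_j$. So for every fixed vector $y$,
$$
\lim_{i_j}\|\mu_j-y\|^2\le\|\mu_{j-1}-y\|^2+1 .
$$

Write $\lim_I$ for $\lim_{i_1}\cdots\lim_{i_k}$. Iterating gives $\lim_I\|\mu(I)-y\|^2\le\|\mu_0-y\|^2+k$. Using this twice,
$$
\lim_I\lim_{I'}\|\mu(I')-\mu(I)\|^2\le\lim_I\|\mu_0-\mu(I)\|^2+k\le2k .
$$
These limits involve only pairs with $\max I<\min I'$. So the left side is at least $3k$, a contradiction. ∎

## B Proof of Proposition 4

It suffices to obtain excess risk $O(\varepsilon)$. Let $\bar x=\mathbb E[YX]$. Split the sample into $k=\lfloor n/m\rfloor$ blocks of size $m$, where $m$ will not depend on $n$ or $P$. Let $\bar x_i$ be the mean of $YX$ over block $i$. Symmetrization and (1) give $\mathbb E\|\bar x_i-\bar x\|\le2D/\sqrt m$.

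**The general case.** Let $(w_j)$ be dense in the unit ball of $F^*$. Let $j_i$ be the first index with $\langle w_{j_i},\bar x_i\rangle\ge\|\bar x_i\|-\varepsilon$. In a Hilbert space with orthonormal basis $(e_{i,j})$, define
$$
\mathsf A(S_n)=\frac2{\sqrt k}\sum_{i=1}^ke_{i,j_i},\qquad h(a,x)=\frac14\sum_{i,j}a_{i,j}^2\langle w_j,x\rangle\quad\text{for }\|a\|\le2 .
$$
Extend $h$ by projecting onto this ball. It is $1$-Lipschitz in $a$, and $\beta_n\le\sqrt{8/k}$. The resulting predictor is the average of the $w_{j_i}$. Its expected risk is at most $R^*(P)+\varepsilon/2+2D/\sqrt m$, so it suffices to take $m$ large.

**The embeddable case.** Let $\Phi:\mathcal X\to\mathcal H$ be a uniform embedding. It is bounded because $\mathcal X$ is bounded and convex.

By (1), the gradient of $\frac12\|\cdot\|^2$ is Lipschitz. Divide its value at $u$ by $\max\{\|u\|,\varepsilon\}$. This gives a Lipschitz map $W$ from $\mathcal X$ to the unit ball of $F^*$ with $\langle W(u),u\rangle\ge\|u\|-\varepsilon$. Since $\Phi^{-1}$ is uniformly continuous, we can multiply $\Phi$ by a constant so that
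$$
\|W(u)-W(u')\|\le\varepsilon+\|\Phi(u)-\Phi(u')\|\qquad(u,u'\in\mathcal X).
$$
Define
$$
\mathsf A(S_n)=\frac1k\sum_{i=1}^k\Phi(\bar x_i),\qquad h(a,x)=\inf_{u\in\mathcal X}\big\{\langle W(u),x\rangle+\|a-\Phi(u)\|\big\},
$$
with $h$ clipped to $[-1,1]$. Then $\beta_n=O(1/k)$, the map $h$ is $1$-Lipschitz in $a$, and
$$
|h(a,x)-\langle W(\bar x),x\rangle|\le\varepsilon+\|a-\Phi(\bar x)\| .
$$
Since $\Phi$ is bounded and uniformly continuous, a large enough $m$ gives $\mathbb E\|\mathsf A(S_n)-\Phi(\bar x)\|\le\varepsilon$ for every $P$. The expected risk is then at most $R^*(P)+3\varepsilon/2$. ∎
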